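# Needlet regression on the hyper-sphere without a resolution cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Needlet estimators of a regression function on $\mathbb S^d$ are truncated at a resolution level tied to the sample size. We ask what becomes of the stochastically and deterministically thresholded estimators $f^\circledast$ and $f^\bigstar$ of Monnier (2011) when the truncation is dropped. We take $d\ge2$, a uniform design and Gaussian noise. For every smooth window and every threshold constant above an explicit bound, the untruncated $f^\circledast$ attains nearly minimax rates, with high probability, over Besov balls with $s>d/r$. In contrast, $f^\bigstar$ blows up. The main tool is a sub-Gaussian bound for self-normalized sums of band-pass spherical polynomials, uniform in the sample size and in the frequency. We then ask whether $f^\circledast$ keeps only finitely many coefficients. For windows with a regular Fourier tail, the answer changes at the decay rate $\exp(-c\log^2y)$. For the standard window, the upper limit of the squared test statistics at infinite resolution is exactly the largest sum of squared responses over a Delaunay simplex of the design.

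**Keywords:** Non-parametric regression, needlets, stochastic thresholding, self-normalized sums, Christoffel function, Delaunay triangulation.

**Mathematics Subject Classification:** 62G08, 60E15, 42C40, 60D05.

## 1 Introduction

Data from geophysics and astrophysics often live on a sphere, and the needlets $\psi_{j,\eta}$ of Narcowich et al. (2006a,b) are a common tool for denoising them. One estimates the needlet coefficients, discards the small ones, and stops the expansion at a level $J$, typically with $2^{Jd}\approx n/\log n$. The last step is inherited from wavelet estimation (Donoho et al. (1996)). It appears in Baldi et al. (2009) and in later work on needlet regression (Durastanti et al. (2012); Durastanti (2016)). The data-driven thresholds of Reynaud-Bouret et al. (2011) and Gautier and Le Pennec (2018) also keep a maximal level, and add a correction proportional to the sup-norm of the frame element.

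We observe $n$ independent copies $(Y_i,T_i)$ of
$$Y=f(T)+\sigma V,\qquad T\sim\mathcal U(\mathbb S^d),\quad V\sim\mathcal N(0,1),\tag{1}$$
where $d\ge2$, $\sigma>0$, and $T$ and $V$ are independent. In this model Monnier (2011) studied two estimators. The estimator $f^\bigstar$ uses a deterministic threshold. The estimator $f^\circledast$ uses a stochastic one with no correction term: it keeps the coefficient $(j,\eta)$ when
$$Z_{j,\eta}\triangleq\frac{\sum_iY_i\,\psi_{j,\eta}(T_i)}{\big(\sum_i\psi_{j,\eta}(T_i)^2\big)^{1/2}}\tag{2}$$
has modulus at least $\varpi\sqrt{\log n}$. Monnier proves the same rates for both estimators and supports the advantage of $f^\circledast$ by simulations. His proof stops the series at $2^{Jd}=n/(C_0\log n)$, and in his numerical example it requires $C_0\ge5\cdot10^5\varpi$.

We ask whether $f^\circledast$ needs a cut-off at all. A needlet that sees a single observation has $|Z_{j,\eta}|=|Y_i|$, which is normally below the threshold, so the rule might reject the fine levels by itself. However, needlets are polynomials, and each of them sees every observation. As (2) is scale invariant, their tails matter however small they are. We obtain three results.

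First, self-normalized sums of a spherical polynomial whose frequencies lie in a band of bounded ratio are sub-Gaussian, uniformly in $n$ and in the frequency (Theorem 4.1). Such a bound is classical for symmetric variables (Efron (1969)) and false for general centered ones. The moderate deviation theory of Jing et al. (2003) reaches deviations of order $(n2^{-jd})^{1/6}$ for a needlet, and so gives nothing beyond the sampling resolution. It is known that the obstruction lies in the truncated means (Giné et al. (1997); Griffin (2002)). We control them with a multiplier in the spirit of Beurling and Malliavin (1962), built from a Christoffel function.

Second, for every smooth window, $s>d/r$ and $\varpi$ above an explicit bound, the full series $f^\circledast_\infty$ attains nearly minimax rates with high probability (Theorem 4.2). The parameter $C_0$ disappears. On the other hand, the uniform error of $f^\bigstar$ tends to infinity once $2^{Jd}$ exceeds a multiple of $n\log n$ (Proposition 4.3). This gives a rigorous sense in which the stochastic rule is the better one.

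Third, for windows with a regular Fourier tail, we determine when the series stops by itself (Theorem 4.4). Decay faster than every power is not enough, and the critical decay is $\exp(-c\log^2y)$. For the standard window, the stochastic threshold turns at infinite resolution into a chi-square test on the Delaunay simplices of the design.

Section 2 recalls needlets and defines regular windows. Section 3 sets the notations and Section 4 states the results. Sections 5–9 contain the proofs. The constants $c,C>0$ may change from line to line, and $A\approx B$ means $cB\le A\le CB$.

## 2 Needlets and their properties

### 2.1 Polynomials and needlets

Let $\mu$ be the uniform probability on $\mathbb S^d$. All $\mathbb L^p$-norms refer to $\mu$, and all functions on the sphere are real. Let $P_l(x\cdot x')$ be the kernel of the projector on the spherical harmonics of degree $l$. The space $\mathscr P_m$ of polynomials of degree at most $m$ has dimension
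$$D_m=\frac2{d!}\Big(m+\frac d2\Big)(m+1)\cdots(m+d-1).$$
Its reproducing kernel equals $D_m$ on the diagonal, so that
$$\|u\|_\infty^2\le D_m\|u\|_2^2,\qquad u\in\mathscr P_m.\tag{3}$$

A *window* is a $C^\infty$ function $b\ge0$ supported in $[\frac12,2]$ such that $b^2(\xi)=\varphi(\xi/2)-\varphi(\xi)$ for $\xi\ge0$. Here $\varphi$ is smooth and non-increasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. We set
$$\Psi_j\triangleq\sum_lb(l/2^j)P_l,\qquad\Theta_j\triangleq\sum_lb^2(l/2^j)P_l,\qquad\psi_{j,\eta}(x)\triangleq\sqrt{\lambda_\eta}\,\Psi_j(x\cdot\eta).$$
The nodes $\eta\in\mathcal Z_j$ and weights $\lambda_\eta$ form a cubature which is exact on $\mathscr P_{2^{j+2}}$. As in the usual construction, $\#\mathcal Z_j\approx2^{jd}$, $\lambda_\eta\approx2^{-jd}$, and every point is within $C2^{-j}$ of $\mathcal Z_j$.

We use the following facts (Narcowich et al. (2006a,b); Baldi et al. (2009, Lemma 2)). For all $k>0$, $\theta\in[0,\pi]$ and $1\le p\le\infty$,
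$$|\Psi_j(\cos\theta)|+|\Theta_j(\cos\theta)|\le C_k2^{jd}(1+2^j\theta)^{-k},\tag{4}$$
$$\Big\|\sum_\eta a_\eta\psi_{j,\eta}\Big\|_p\le C2^{jd(\frac12-\frac1p)}\|a\|_{\ell^p}.\tag{5}$$
In particular $\sum_\eta|\psi_{j,\eta}|\le C2^{jd/2}$. Moreover $\Psi_j(1)\approx\Theta_j(1)\approx2^{jd}$, $\|\psi_{j,\eta}\|_2\approx1$ and $\sum_\eta\psi_{j,\eta}(x)\psi_{j,\eta}(x')=\Theta_j(x\cdot x')$. A continuous $f$ has the uniformly convergent expansion
$$f=\int f\,d\mu+\sum_{j\ge0}\sum_\eta\beta_{j,\eta}\psi_{j,\eta},\qquad\beta_{j,\eta}\triangleq\int f\psi_{j,\eta}\,d\mu.$$

### 2.2 Regular windows

This paragraph is needed only for Theorem 4.4. We write $\hat b(y)=\int b(\xi)e^{-iy\xi}d\xi$.

**Definition 2.1.** A window is *regular with index* $\gamma\in[0,\infty]$ if $\hat b(y)\sim e^{-\omega(y)-i\phi(y)}$ as $y\to+\infty$, where $\omega,\phi\in C^1[0,\infty)$ are real and
$$0\le\omega'(y)\le C(1+y)^{-1/2},\qquad\phi'(y)\to\tfrac12,\qquad y\omega'(y)\to\infty,\qquad\frac{y\omega'(y)}{\log y}\to\gamma.$$

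For finite $\gamma$ this gives $|\hat b(y)|=\exp\{-(\gamma/2+o(1))\log^2y\}$. The *standard window* is that of Marinucci et al. (2008), for which $\varphi(\xi)$ is proportional to $\int_{4\xi-3}^1e^{-1/(1-u^2)}du$ on $[\frac12,1]$.

**Proposition 2.2.** *The standard window is regular with index $\infty$. Every $\gamma\in[0,\infty)$ is the index of some regular window.*

## 3 Setting and notations

For $1\le r\le\infty$ and $s>d/r$, let $\mathcal B^s_r(L,M)$ be the set of continuous $f$ such that
$$\|f\|_\infty\le M,\qquad\|(\beta_{j,\eta})_\eta\|_{\ell^r}\le L2^{-j(s+\frac d2-\frac dr)}\quad(j\ge0).$$
Every ball of a Besov space $B^s_{r,q}$ lies in such a set (Narcowich et al. (2006a)). For $n\ge2$ we put $t_n\triangleq\sqrt{\log n/n}$ and
$$\hat\beta_{j,\eta}\triangleq\frac1n\sum_iY_i\psi_{j,\eta}(T_i),\qquad\varrho_{j,\eta}^2\triangleq\frac1n\sum_i\psi_{j,\eta}(T_i)^2,$$
$$\beta^\circledast_{j,\eta}\triangleq\hat\beta_{j,\eta}\mathbf 1\{|\hat\beta_{j,\eta}|\ge\varpi\varrho_{j,\eta}t_n\},\qquad\beta^\bigstar_{j,\eta}\triangleq\hat\beta_{j,\eta}\mathbf 1\{|\hat\beta_{j,\eta}|\ge\kappa t_n\}.$$
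With $\bar Y$ the sample mean, $\diamond\in\{\circledast,\bigstar\}$ and $J\le\infty$, the estimators are
$$f_J^\diamond\triangleq\bar Y+\sum_{j=0}^J\sum_{\eta\in\mathcal Z_j}\beta^\diamond_{j,\eta}\psi_{j,\eta}.$$
For finite $J$ these are the estimators of Monnier (2011). Our normalization of $\mu$ only rescales $\varpi$ and $\kappa$. By (4), the infinite series converges absolutely at every point outside the design.

When $(j,\eta)$ is understood, we write $v=(\psi_{j,\eta}(T_i))_{i\le n}$ and $\theta_i=\operatorname{dist}(\eta,T_i)$. The Euclidean norm is $\|\cdot\|$, so that $Z_{j,\eta}=\langle Y,v\rangle/\|v\|$. For $I\subset\{1,\dots,n\}$ we set $Y_I=(Y_i)_{i\in I}$.

We use the Chernoff and Bernstein inequalities freely (Boucheron et al. (2013)). If $\|f\|_\infty\le M$ and $I$ depends only on the design, Gaussian concentration gives
$$\mathbb P\big(\|Y_I\|>(M+\sigma)\sqrt{\#I}+\sigma\sqrt{2x}\big)\le e^{-x}.\tag{6}$$

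## 4 Needlet estimation at all resolution levels

We begin with the self-normalized inequality. It requires neither localization nor any relation between $n$ and the degree.

**Theorem 4.1.** *Let $\psi\in\mathscr P_N$ be non-constant, and let $g$ be a bounded measurable function such that $g\psi$ is orthogonal to $\mathscr P_{2m}$. Put*
$$\Lambda\triangleq\frac{D_{N+m}}{D_m}\le\Big(1+\frac N{m+1}\Big)^d.$$
*Then, for all $n\ge1$ and $x>0$,*
$$\mathbb P\bigg(\Big|\sum_{i\le n}g(T_i)\psi(T_i)\Big|>15\Lambda\|g\|_\infty\Big(x\sum_{i\le n}\psi(T_i)^2\Big)^{1/2}\bigg)\le4e^{-x}.$$

With $g=1$, this covers every needlet and every non-constant spherical harmonic, with a constant depending only on $d$.

Next, set $\varsigma=\frac s{2s+d}$, $\vartheta=\frac{s-d/r+d/p}{2(s-d/r)+d}$ and
$$\mathcal R_n(p)\triangleq\begin{cases}t_n^{2\varsigma}&\text{if }r>\frac{dp}{2s+d}\text{ or }r=p=\infty,\\[2pt]t_n^{2\vartheta}\log n&\text{if }r=\frac{dp}{2s+d}<\infty,\\[2pt]t_n^{2\vartheta}&\text{if }r<\frac{dp}{2s+d}.\end{cases}$$
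These are the minimax rates up to logarithmic factors (Monnier (2011, Theorem 6.2)).

**Theorem 4.2.** *Let $b$ be any window, $1\le r,p\le\infty$, $s>d/r$, $a>0$ and*
$$\varpi>\sqrt{1+a}\,\big(\sqrt2\,\sigma+15\cdot17^dM\big).\tag{7}$$
*There are constants $\varepsilon,C,C_K>0$ such that, for every $n\ge2$ and $f\in\mathcal B^s_r(L,M)$, the following hold with probability at least $1-Cn^{-a}$.*

*a) The series $f^\circledast_\infty$ converges uniformly, and $\|f^\circledast_\infty-f^\circledast_J\|_\infty\le C_Kn^{-K}$ for all $K>0$ and all $J$ with $2^{Jd}\ge n^{1-\varepsilon}$.*

*b) $\|f^\circledast_\infty-f\|_p\le C\mathcal R_n(p)$.*

Bounds in expectation follow at once. If $\tilde f$ is $f_\infty^\circledast$ clipped at $\pm\varpi\sqrt{\log n}$, then $\mathbb E\|\tilde f-f\|_p^z\le C\mathcal R_n(p)^z$ for $0<z\le2a$, because the exceptional event contributes at most $C(\log n)^{z/2}n^{-a}$.

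We have not optimized the factor in front of $M$ in (7). The next proposition shows that the deterministic rule does need a cut-off, and that the term $\sqrt2\sigma$ cannot be lowered.

**Proposition 4.3.** *Let $b$ be any window and let $f$ be bounded.*

*a) For every $\kappa>0$ there are $c,C_1>0$ such that, if $J=J(n)<\infty$ and $2^{Jd}\ge C_1n\log n$, then*
$$\mathbb P\big(\|f_J^\bigstar-f\|_\infty\ge c\,2^{Jd}/n\big)\to1.$$

*b) If $\varpi<\sqrt2\sigma$, then $\lim_{J\to\infty}\|f_J^\circledast\|_\infty=\infty$ with probability tending to one.*

Under the conditions of Theorem 4.2, the fine coefficients that survive are harmless. Their number is governed by
$$Z_\infty\triangleq\limsup_{j\to\infty}\max_{\eta\in\mathcal Z_j}|Z_{j,\eta}|.$$
It is finite if $Z_\infty<\varpi\sqrt{\log n}$ and infinite if $Z_\infty>\varpi\sqrt{\log n}$.

For $x\in\mathbb S^d$, let $I(x)$ be the set of indices of the design points nearest to $x$. These sets are the simplices of the spherical Delaunay triangulation. Almost surely they have at most $d+1$ elements.

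**Theorem 4.4.** *Let $f$ be bounded and let $b$ be regular with index $\gamma$.*

*a) If $\gamma=0$, then $Z_\infty^2=\sum_{i\le n}Y_i^2$ almost surely, for every $n\ge2$. Hence, whatever $\varpi$, infinitely many coefficients survive with probability tending to one.*

*b) If $0<\gamma\le\infty$, then $Z_\infty/\sqrt{\log n}\to\sqrt2\sigma$ in probability. Hence, with probability tending to one, the number of surviving coefficients is finite if $\varpi>\sqrt2\sigma$ and infinite if $\varpi<\sqrt2\sigma$.*

*c) If $\gamma=\infty$, then almost surely, for every $n\ge2$,*
$$Z_\infty^2=\max_{x\in\mathbb S^d}\sum_{i\in I(x)}Y_i^2.$$

The critical value in b) is the universal threshold of Donoho and Johnstone (1994), although infinitely many coefficients are tested. The limits do not depend on the cubature. We do not classify the windows that are not regular.

## 5 Proof of Theorem 4.1

The following lemma flattens a polynomial where it is large, by means of a factor of low degree that is close to one on average. It rests on the extremal property of the Christoffel function (see Nevai (1986)).

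**Lemma 5.1.** *Let $\psi\in\mathscr P_N$, $h>0$ and $A=\{|\psi|>h\}$. There is $Q\in\mathscr P_{2m}$ with*
$$0\le Q\le1,\qquad Q\psi^2\le\Lambda h^2,\qquad\int(1-Q)\,d\mu\le\Lambda\mu(A).$$

*Proof.* We may take $h=1$. Let $w=\max(1,\psi^2)$, and let $(e_k)$ be an orthonormal basis of $\mathscr P_m$ in $\mathbb L^2(w\,d\mu)$. Put
$$Q(x)\triangleq\frac1{D_m}\sum_ke_k(x)^2=\frac1{D_m}\max\Big\{u(x)^2:u\in\mathscr P_m,\ \int u^2w\,d\mu=1\Big\}.$$
Each such $u$ has $\|u\|_2\le1$ and $\|u\psi\|_2\le1$. By (3), $u^2\le D_m$ and $u^2\psi^2\le D_{N+m}$, which gives the first two claims. Since $\int Qw\,d\mu=1$,
$$\int(1-Q)\,d\mu=\int Q(w-1)\,d\mu=\int_AQ(\psi^2-1)\,d\mu\le\Lambda\mu(A).\qquad\square$$

We now prove the theorem, taking $\|g\|_\infty=1$. By assumption $\int g\psi Q\,d\mu=0$, and $|\psi|Q\le\Lambda h$ on $A$. Thus, for every $h>0$,
$$\Big|\int_{A^c}g\psi\,d\mu\Big|=\Big|\int_{A^c}g\psi(1-Q)\,d\mu-\int_Ag\psi Q\,d\mu\Big|\le2\Lambda h\,\mu(A).\tag{8}$$

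Let $v=(\psi(T_i))_i$. If $n\le8x$, the theorem follows from the Cauchy–Schwarz inequality. Otherwise, since the level sets of $\psi$ are null, we can choose $h>0$ with $n\mu(A)=8x$. Put
$$S^2\triangleq n\int\min(\psi^2,h^2)\,d\mu\ge8xh^2,\qquad X_i\triangleq(g\psi\mathbf 1_{A^c})(T_i).$$
Outside an event of probability $4e^{-x}$, the following three statements hold.

i) At most $16x$ design points lie in $A$, by Chernoff's upper bound.

ii) $\|v\|^2\ge S^2/2$, by Chernoff's lower bound for the variables $\min(v_i^2/h^2,1)$.

iii) $|\sum_i(X_i-\mathbb EX_i)|\le S\sqrt{2x}+\frac23hx$, by Bernstein's inequality.

By i), the points of $A$ contribute at most $4\sqrt x\|v\|$ to the sum. By ii), $S\sqrt{2x}\le2\sqrt x\|v\|$ and $hx\le\frac12\sqrt x\|v\|$. By (8), $n|\mathbb EX_1|\le16\Lambda hx$. The sum is therefore at most $(4+2+\frac13+8\Lambda)\sqrt x\|v\|\le15\Lambda\sqrt x\|v\|$ in modulus. $\square$

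## 6 Proof of Theorem 4.2

Let $\alpha=s-d/r$. Choose $\varepsilon\in(0,1)$ and $\varpi'$ such that
$$\varepsilon\le(1-\varepsilon)\frac\alpha d,\qquad\sqrt{1+a+\varepsilon}\,(\sqrt2\sigma+15\cdot17^dM)<\varpi'<\varpi.$$
Put $x=(1+a+\varepsilon)\log n$. We may assume that $n$ is large.

At most $Cn^{1+\varepsilon}$ pairs $(j,\eta)$ satisfy $2^{jd}\le n^{1+\varepsilon}$. For each of them we may therefore discard events of probability $Ce^{-x}$. In particular, conditioning on the design, we may assume for all these pairs that
$$|\langle V,v\rangle|\le\sqrt{2x}\,\|v\|.\tag{9}$$

### 6.1 Coarse levels, $2^{jd}\le n^{1-\varepsilon}$

Here $\|\psi_{j,\eta}\|_\infty^2\le Cn^{1-\varepsilon}$. By Chernoff's inequality we may assume that $\frac12\|\psi_{j,\eta}\|_2^2\le\varrho^2_{j,\eta}\le2\|\psi_{j,\eta}\|_2^2$, and by Bernstein's that
$$\Big|\sum_if(T_i)v_i-n\beta_{j,\eta}\Big|\le M\|\psi_{j,\eta}\|_2\sqrt{2nx}+CMn^{(1-\varepsilon)/2}x\le3M\sqrt x\|v\|.$$
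Together with (9), this gives $|\hat\beta_{j,\eta}-\beta_{j,\eta}|\le\varpi'\varrho_{j,\eta}t_n$. If the coefficient is kept, then $|\beta_{j,\eta}|\ge(\varpi-\varpi')\varrho_{j,\eta}t_n$. If it is not, then $|\beta_{j,\eta}|\le2\varpi\varrho_{j,\eta}t_n$. In both cases
$$|\beta^\circledast_{j,\eta}-\beta_{j,\eta}|\le C\min(|\beta_{j,\eta}|,t_n).\tag{10}$$

### 6.2 Fine levels, $2^{jd}>n^{1-\varepsilon}$

We claim that, at all these levels and for every $K$,
$$|\langle Y,v\rangle|\le\varpi'\sqrt{\log n}\,\|v\|+C_Kn2^{-jK}.\tag{11}$$
Call $T_i$ *near* if $\theta_i\le2^{-j(1-\varepsilon/4)}$. By (4), every other design point has $|v_i|\le C_K2^{-jK}$.

*The case $2^{jd}\le n^{1+\varepsilon}$.* Let $g\in\mathscr P_{2^{j-2}}$ be the needlet expansion of $f$ up to level $j-3$. By (5), $\|f-g\|_\infty\le C2^{-j\alpha}$. The needlet is orthogonal to $\mathscr P_{2^{j-1}}$, so Theorem 4.1 applies with $m=2^{j-3}$, $N=16m$ and $\Lambda\le17^d$. We may thus assume that
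$$\Big|\sum_ig(T_i)v_i\Big|\le15\cdot17^d(M+o(1))\sqrt x\,\|v\|.$$
The expected number of near points is at most $Cn^{5\varepsilon/4}$, so we may also assume that there are at most $n^{2\varepsilon}$ of them. Then
$$\Big|\sum_i(f-g)(T_i)v_i\Big|\le C2^{-j\alpha}n^\varepsilon\|v\|+C_Kn2^{-jK}.$$
The choice of $\varepsilon$ ensures that $2^{-j\alpha}n^\varepsilon\le1$. Adding the noise by (9) proves (11).

*The case $2^{jd}>n^{1+\varepsilon}$.* Let $\delta=n^{-(1+\varepsilon/2)/d}$ and $I_i=\{l:\operatorname{dist}(T_l,T_i)\le2\delta\}$. The near points of any $(j,\eta)$ all belong to one of the $n$ sets $I_i$.

We have $\mathbb P(\#I_i>k)\le(Cn^{-\varepsilon/2})^k$. Fix an integer $k\ge2(1+a)/\varepsilon$. By (6), outside an event of probability $Cn^{-a}$, all the sets $I_i$ satisfy
$$\|Y_{I_i}\|\le(M+\sigma)\sqrt k+\sigma\sqrt{2x}\le\varpi'\sqrt{\log n}.$$
The Cauchy–Schwarz inequality now bounds the contribution of the near points by $\varpi'\sqrt{\log n}\|v\|$. For the other points we use $|Y_i|\le\varpi'\sqrt{\log n}\le C2^j$. This proves (11) at all these levels simultaneously.

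If a fine coefficient is kept, the first term on the right of (11) is at most $(\varpi'/\varpi)|\langle Y,v\rangle|$. Therefore
$$|\beta^\circledast_{j,\eta}|\le C_K2^{-jK}\qquad\text{whenever }2^{jd}>n^{1-\varepsilon}.\tag{12}$$
Together with (5), this proves a).

### 6.3 The rates

The remaining computation is classical (Donoho et al. (1996)). At the fine levels, $|\beta_{j,\eta}|\le L2^{-j(\alpha+d/2)}\le Ct_n$. We may also assume that $|\bar Y-\int f\,d\mu|\le Ct_n$. Then (5), (10) and (12) give
$$\|f^\circledast_\infty-f\|_p\le Ct_n+C\sum_{j\ge0}u_j,\qquad u_j\triangleq2^{jd(\frac12-\frac1p)}\big\|(\min(|\beta_{j,\eta}|,t_n))_\eta\big\|_{\ell^p}.$$
We always have $u_j\le C2^{jd/2}t_n$. If $r\ge p$, Hölder's inequality gives $u_j\le C2^{-js}$, and the sum is $O(t_n^{2\varsigma})$.

If $r<p$, put $\Delta=\frac{(2s+d)r}{2p}-\frac d2$. Then
$$u_j\le C\min\big(2^{jd/2}t_n,\ t_n^{1-r/p}2^{-j\Delta},\ 2^{-j(\alpha+d/p)}\big).$$
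For $\Delta>0$, the first two bounds meet at $2^j=t_n^{-2/(2s+d)}$ with the value $t_n^{2\varsigma}$. For $\Delta<0$, the last two meet at $2^j=t_n^{-1/(\alpha+d/2)}$ with the value $t_n^{2\vartheta}$. In both cases the sums on either side are geometric. For $\Delta=0$, the middle bound equals $t_n^{2\vartheta}$ and is used at $O(\log n)$ levels. This proves b). $\square$

## 7 Proof of Proposition 4.3

Put $m_k=\frac1n\sum_i|Y_i|^k$. For either estimator and finite $J$,
$$m_1\|f^\diamond_J-\bar Y\|_\infty\ge\frac1n\sum_iY_i\big(f_J^\diamond(T_i)-\bar Y\big)=\sum_{j\le J}\sum_\eta(\beta^\diamond_{j,\eta})^2.\tag{13}$$

**Proof of a).** Let $X=2^{Jd}/n\ge C_1\log n$. We have
$$\sum_\eta\hat\beta_{J,\eta}^2=\frac{\Theta_J(1)}nm_2+U,\qquad U\triangleq\frac1{n^2}\sum_{i\ne l}Y_iY_l\,\Theta_J(T_i\cdot T_l).$$
By (4), $\mathbb E|U|\le C$, so that $U/X\to0$ in probability. The discarded coefficients contribute at most
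$$\kappa t_n\sum_\eta|\hat\beta_{J,\eta}|\le C\kappa t_n2^{Jd/2}m_1\le C\kappa m_1X/\sqrt{C_1}.$$
Both $m_1$ and $m_2$ converge to positive limits. For $C_1$ large, the right side of (13) is therefore at least $cX$ with probability tending to one. Since $f$ is bounded and $\bar Y$ converges, a) follows.

**Proof of b).** Fix the sample and an index $i$. We have $\sum_\eta\psi_{j,\eta}(T_i)^2\ge c2^{jd}$ and $\sum_\eta|\psi_{j,\eta}(T_i)|\le C2^{jd/2}$. Hence some $\eta_j\in\mathcal Z_j$ satisfies $|\psi_{j,\eta_j}(T_i)|\ge c2^{jd/2}$.

By (4), $\eta_j\to T_i$ and $\psi_{j,\eta_j}(T_l)\to0$ for $l\ne i$. So, almost surely, $|Z_{j,\eta_j}|\to|Y_i|$ and $|\hat\beta_{j,\eta_j}|\to\infty$. In particular
$$Z_\infty\ge\max_i|Y_i|.\tag{14}$$
Now $\max_i|Y_i|/\sqrt{\log n}\to\sqrt2\sigma$ in probability. If $\varpi<\sqrt2\sigma$, then with probability tending to one there is an $i$ for which $(j,\eta_j)$ is kept for all large $j$. We conclude by (13). $\square$

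## 8 Proof of Theorem 4.4

In this section $N=2^j$ and $\nu=(d-1)/2$. The lower bounds combine second moments with the Lebesgue density theorem, as is customary in metric Diophantine approximation (Harman (1998)).

By a *Gevrey function* we mean one of Gevrey order $4/3$. This class contains cut-off functions and is stable under products, differentiation and composition with analytic functions. If $\chi$ is a Gevrey function supported in $[\xi_0,\xi_1]$, then
$$|\hat\chi(w)|\le C\exp\big(-|w|^{2/3}+\xi_0\operatorname{Im}w\big),\qquad\operatorname{Im}w\le1\tag{15}$$
(Rodino (1993, Chap. 1)).

### 8.1 Two lemmas

**Lemma 8.1.** *Let $b$ be regular and $\delta>0$. Put*
$$A_j(\theta)\triangleq\frac{2N^{\nu+1}e^{-\omega(N\theta)}}{\Gamma(\nu+1)(4\sin\theta)^\nu},\qquad\Phi_j(\theta)\triangleq\phi(N\theta)+\nu\Big(\theta-\frac\pi2\Big).$$
*As $N\theta\to\infty$, uniformly in $\theta\le\pi-\delta$,*
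$$\Psi_j(\cos\theta)=A_j(\theta)\big(\cos\Phi_j(\theta)+o(1)\big),\qquad\partial_\theta\Psi_j(\cos\theta)=-\tfrac N2A_j(\theta)\big(\sin\Phi_j(\theta)+o(1)\big).\tag{16}$$
*Moreover there are $R_0$ and $C$ such that*
$$|\Psi_j(\cos\theta)|\le CN^{d+2}e^{-\omega(N\theta)},\qquad R_0/N\le\theta\le\pi,\tag{17}$$
$$\operatorname{Leb}\big\{\theta\in[R_0/N,\pi-\delta]:|\Psi_j(\cos\theta)|\le\epsilon A_j(\theta)\big\}\le C\epsilon,\qquad\epsilon>0.\tag{18}$$

*Proof. Step 1: complex shifts of $\hat b$.* By Definition 2.1, $\omega$ is Hölder continuous of order $\frac12$. For large $y$ and all real $t$, the ratio $\hat b(y+t)/\hat b(y)$ is therefore bounded by $Ce^{C\sqrt{|t|}}$. It tends to $e^{-it/2}$ as $y\to\infty$.

Let $\chi$ be a Gevrey function supported in $[\frac14,3]$ and equal to $1$ on $[\frac12,2]$. Then $\hat b(y+u)=\frac1{2\pi}\int\hat b(y+t)\hat\chi(u-t)\,dt$. By (15) and dominated convergence, for $|\operatorname{Re}u|\le1$ and $\operatorname{Im}u\le1$,
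$$|\hat b(y+u)|\le Ce^{-\omega(y)+\operatorname{Im}u/4},\qquad\frac{\hat b(y+u)}{\hat b(y)}\to e^{-iu/2}.\tag{19}$$

*Step 2: a contour integral.* For $\operatorname{Im}\zeta>0$, the Poisson kernel of the ball is
$$\Pi(\zeta)\triangleq\sum_{l\ge0}e^{il\zeta}P_l(\cos\theta)=\frac{1-e^{2i\zeta}}{(1-e^{i(\zeta-\theta)})^{\nu+1}(1-e^{i(\zeta+\theta)})^{\nu+1}}.$$
Fourier inversion gives
$$\Psi_j(\cos\theta)=\frac1{2\pi}\int_{\mathbb R+i}\hat b(w)\,\Pi(w/N)\,dw.$$
Put $y=N\theta$. The integrand continues analytically to the plane cut vertically downwards from the points $\pm y+2\pi N\mathbb Z$. We may push the contour down, because $|\hat b(w)|\le C(1+|w|)^{-2}e^{\operatorname{Im}w/2}$ for $\operatorname{Im}w\le1$. All the bounds on $\Pi$ below follow from
$$|1-e^{i\zeta}|\approx\max(1,|e^{i\zeta}|)\min\big(1,\operatorname{dist}(\zeta,2\pi\mathbb Z)\big).$$

To prove (17), replace the part $|\operatorname{Re}w|<y-1$ of the contour by the two downward half-lines $\operatorname{Re}w=\pm(y-1)$. On the new contour, $|\Pi(w/N)|\le CN^{d+1}$. By (19) and $y\omega'(y)\to\infty$, the integral of $|\hat b|$ along it is at most $Cye^{-\omega(y)}$. This gives (17).

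*Step 3: the asymptotics.* Let $\mathcal H$ be the loop that rises from $-1-i\infty$ to $-1$, follows the upper unit half-circle, and descends to $1-i\infty$. Replace the contour by a translate of $\mathcal H$ around each cut. If $u\in\mathcal H$ is the local variable, then on every loop
$$|\Pi|\le C(1+|u|)N^{\nu+1}(\sin\theta)^{-\nu},\qquad|\partial_\theta\Pi|\le CN|\Pi|.$$
Opposite branch points give conjugate contributions.

The positive branch points are $y<y_1<y_2<\cdots$, where $y_k\ge k\pi N\ge ky\pi/(\pi-\delta)$. Since $y\omega'(y)\to\infty$, we have $\sum_{k\ge1}e^{-\omega(y_k)}=o(e^{-\omega(y)})$. By (19), only the loops at $\pm y$ matter.

At $w=y+u$, with $u$ fixed,
$$\Pi\sim N^{\nu+1}(-iu)^{-\nu-1}(1-e^{2i\theta})^{-\nu},\qquad\frac{\partial_\theta\Pi}\Pi\sim\frac{(\nu+1)N}u.$$
We have $1-e^{2i\theta}=2\sin\theta\,e^{i(\theta-\pi/2)}$, and Hankel's formula gives
$$\frac1{2\pi}\int_{\mathcal H}e^{-iu/2}(-iu)^{-z-1}du=\frac{2^{-z}}{\Gamma(z+1)}.$$
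Applying it with $z=\nu$ and $z=\nu+1$, we obtain (16) from (19) by dominated convergence.

*Step 4: small values.* Let $G=\Psi_j(\cos\cdot)/A_j$. Since $A_j'/A_j=o(N)$, we have $G'=-\frac N2(\sin\Phi_j+o(1))$. Also $\Phi_j'\sim N/2$. For $R_0$ large, the part of $[R_0/N,\pi-\delta]$ where $|G|\le\frac12$ is thus contained in $\{|\cos\Phi_j|\le\frac35\}$. This set consists of $O(N)$ intervals, on each of which $G$ is monotone and $|G'|\ge cN$. This proves (18). $\square$

Fix a unit vector $u\in\mathbb R^n$ and $\epsilon>0$. Call a design *$j$-good* if $\|v/\|v\|-u\|<\epsilon$ for some $\eta\in\mathcal Z_j$. A *box* is a product of $n$ caps of equal radius.

**Lemma 8.2.** *Let $\mathcal T\subset(\mathbb S^d)^n$. Suppose that every $t\in\mathcal T$ is the center of boxes $B_j$, with radii tending to zero, in which the proportion of $j$-good designs has a positive lower limit. Then almost every $t\in\mathcal T$ is $j$-good for infinitely many $j$.*

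*Proof.* Let $F_k$ be the set of designs that are $j$-good for no $j\ge k$. No point of $\mathcal T$ is a density point of $F_k$. By the Lebesgue density theorem, $\mathcal T\cap F_k$ is null for every $k$. $\square$

Suppose that the hypothesis holds for all $\epsilon$ and all unit vectors $u$ supported on a set $I$. Using countable dense sets of $u$ and $\epsilon$, we get $Z_\infty\ge\|Y_I\|$ almost surely on the event that the design lies in $\mathcal T$.

We also record that, for $0<\gamma'<\gamma$,
$$\omega(\rho y)-\omega(y)\ge\gamma'\log\rho\,\log y\qquad(\rho\ge1,\ y\ge y_0(\gamma')).\tag{20}$$

### 8.2 Proof of a)

The inequality $Z_\infty\le\|Y\|$ is Cauchy–Schwarz. For the converse we check the hypothesis of Lemma 8.2 for every $u$ and at every design $t=(t_1,\dots,t_n)$. In this paragraph, constants may depend on $t$ and $n$.

*Target distances.* Choose a great circle $\mathcal C$ at distance at least $2\delta>0$ from all the $t_i$. Put $H=\frac12\min_{[\delta,\pi-\delta]}A_j$. Since $\gamma=0$, we have $A_j\le N^{o(1)}H$ on $[\delta,\pi-\delta]$.

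By (16), $\Psi_j(\cos\cdot)$ takes every value of $[-H,H]$ in each subinterval of length $20/N$. Cut $[\delta,\pi-\delta]$ into such subintervals, and in every second one pick a point where the value is $Hu_i$. Let $S_i$ be the $\ell$-neighborhood of these points, where $\ell=N^{-1-1/(8n)}$. The bound on the derivative in (16) shows that
$$\Psi_j(\cos\theta)=H(u_i+o(1))\qquad\text{if }\operatorname{dist}(\theta,S_i)\le\ell.\tag{21}$$

*Candidate nodes.* Place $K\approx N^{1/4}$ equally spaced points on an arc of $\mathcal C$ of length one, and let $\eta_1,\dots,\eta_K\in\mathcal Z_j$ be within $C/N$ of them. Let $e_{k,i}$ be the gradient of $\operatorname{dist}(\eta_k,\cdot)$ at $t_i$, which is a unit vector. By the spherical law of sines, the sine of the angle between $e_{k,i}$ and $e_{k',i}$ is at least $cN^{-1/4}$ for $k\ne k'$.

Let the design be uniform in the box of radius $N^{-2/3}$ around $t$, and let $z_i$ be the normal coordinate of $T_i$ at $t_i$. Then
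$$\operatorname{dist}(\eta_k,T_i)=\operatorname{dist}(\eta_k,t_i)+\langle e_{k,i},z_i\rangle+O(N^{-4/3}),$$
and the error is $o(\ell)$. Let $E_{k,i}$ be the event that the sum of the first two terms lies in $S_i$.

*Second moment.* We have
$$\mathbb P(E_{k,i})\approx N\ell,\qquad\mathbb P(E_{k,i}\cap E_{k',i})\le C(N\ell)^2\quad(k\ne k').$$
Indeed, $S_i$ fills a proportion $\approx N\ell$ of any relevant interval of length much larger than $1/N$. For the second bound, enclose the range of $z_i$ in a cube and integrate first in the direction of $\operatorname{span}(e_{k,i},e_{k',i})$ orthogonal to $e_{k,i}$. Along this direction $\langle e_{k,i},z_i\rangle$ is constant, while $\langle e_{k',i},z_i\rangle$ sweeps an interval of length at least $cN^{-11/12}$.

Let $X=\sum_k\prod_i\mathbf 1_{E_{k,i}}$. The $z_i$ are independent, so
$$\mathbb EX\approx K(N\ell)^n\approx N^{1/8},\qquad\mathbb EX^2\le\mathbb EX+C(\mathbb EX)^2.$$
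Hence $\mathbb P(X>0)\ge c$. By (21), the design is $j$-good when $X>0$ and $j$ is large.

This proves that $Z_\infty=\|Y\|$. The last assertion of a) follows from $\|Y\|^2/n\to\sigma^2+\|f\|_2^2$. $\square$

### 8.3 Proof of b)

The lower bound follows from (14). For the upper bound, fix $\epsilon>0$. Let $\tau\in(0,1)$ be small in terms of $d$ and $\epsilon$, as specified below. Choose $\gamma'\in(0,\gamma)$, put $\alpha=\frac12\gamma'\log(1+\tau)$, and fix an integer $k\ge(d+1)/\alpha$. Let $R(x)$ be the distance from $x$ to its $(k+1)$-th nearest design point, and set
$$I'(x)\triangleq\{i:\operatorname{dist}(x,T_i)\le(1+\tau)R(x)\}.$$

Let $\bar R=C_d(\log n/n)^{1/d}$. If $C_d$ is large, the sphere is covered by at most $n$ caps of radius $\bar R/2$, each of which contains at least $8\log n$ design points except with probability $n^{-2}$. We may thus work on the event $\sup_xR(x)\le\bar R$, with $n$ large.

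*Only the points of $I'(\eta)$ matter.* Say that $T_i$ is *hidden* from $(j,\eta)$ if
$$R_0/N\le\theta_i\le\pi/2\qquad\text{and}\qquad|\Psi_j(\cos\theta_i)|\le N^{-\alpha}A_j(\theta_i).$$
By (18), the probability that some $\eta\in\mathcal Z_j$ has $k$ hidden points is at most $Cn^kN^{d-k\alpha}\le Cn^k2^{-j}$. By the Borel–Cantelli lemma, this almost surely occurs for only finitely many $j$.

Let $2\delta$ be the least distance between two design points. At most one design point has $\theta_i<\delta$. So, for large $j$, one of the $k+1$ points nearest to $\eta$ has $\delta\le\theta_i\le R(\eta)$ and is not hidden. As $A_j$ decreases on $(0,\pi/2]$,
$$\max_i|\Psi_j(\cos\theta_i)|\ge N^{-\alpha}A_j(R(\eta)).$$

Now let $l\notin I'(\eta)$. If $\theta_l\le\pi/2$, then (16) and (20) give
$$|\Psi_j(\cos\theta_l)|\le2(N\delta)^{-2\alpha}A_j(R(\eta)).$$
If $\theta_l>\pi/2$, then (17) and (20) give
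$$|\Psi_j(\cos\theta_l)|\le CN^{d+2}(N\delta)^{-\gamma'\log(\pi/(2\bar R))}A_j(R(\eta)).$$
Once $n$ is large, both bounds are $o(N^{-\alpha}A_j(R(\eta)))$ as $j\to\infty$, uniformly in $\eta$. Therefore
$$Z_\infty\le\max_x\|Y_{I'(x)}\|.$$

*The sets $I'(x)$ are small.* Given $x$, take the nearest point $x'$ of a fixed minimal $\tau\bar R$-net, and the least multiple $R'$ of $\tau\bar R$ with $R'\ge R(x)$. For large $n$ there are at most $n$ possible pairs $(x',R')$.

The cap of center $x'$ and radius $R'+2\tau\bar R$ contains the points of $I'(x)$. The concentric cap of radius $R'-2\tau\bar R$ contains at most $k$ design points. The shell between them has measure at most $C\tau\log n/n$, where $C$ depends only on $d$. It contains more than $\epsilon\log n$ points with probability at most $(eC\tau/\epsilon)^{\epsilon\log n}$, and we choose $\tau$ so that this is at most $n^{-2}$.

With probability tending to one, every $I'(x)$ is therefore contained in one of at most $n$ sets, which depend only on the design and have at most $k+\epsilon\log n$ elements. By (6),
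$$Z_\infty\le(\|f\|_\infty+\sigma)\sqrt{k+\epsilon\log n}+\sigma\sqrt{2(1+\epsilon)\log n}$$
with probability tending to one. Since $\epsilon$ is arbitrary, b) follows. $\square$

### 8.4 Proof of c)

**Upper bound.** Fix a rational $\delta>0$. The entire function $F(z)=N^{-d}\Psi_j(\cos(z/N))$ satisfies $|F(z)|\le Ce^{2|\operatorname{Im}z|}$ and $F(0)\ge c$. Cartan's estimate (Levin (1996, Lecture 11)) gives, uniformly in $j$,
$$\operatorname{Leb}\{z\in[0,R_0]:|F(z)|\le\epsilon\}\le C\epsilon^c.$$
Combining this with (18), we find $K$ such that
$$\mathbb P\big(\theta_i\le\pi-\delta,\ |\Psi_j(\cos\theta_i)|\le N^{-K}e^{-\omega(N\theta_i)}\big)\le CN^{-d-1}.$$
By the Borel–Cantelli lemma, almost surely and for every rational $\delta$, only finitely many triples $(i,j,\eta)$ realize this event.

Now fix the design. Choose $\delta$ so small that the design points are $2\delta$-separated and that every point of the sphere is within $\pi-\delta$ of one of them. Let $T_i$ be nearest to $\eta$, and let $\rho>1$. If $\theta_l>\rho\theta_i$, then $\theta_l\ge\delta$. For large $j$, (17) gives
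$$\frac{|v_l|}{|v_i|}\le CN^{K+d+2}\exp\big(\omega(N\theta_l/\rho)-\omega(N\theta_l)\big).$$
This tends to zero uniformly, because (20) holds for every $\gamma'$. Hence $Z_\infty\le\max_x\|Y_{I_\rho(x)}\|$, where
$$I_\rho(x)\triangleq\{l:\operatorname{dist}(x,T_l)\le\rho\min_i\operatorname{dist}(x,T_i)\}.$$
By compactness, when $\rho$ is close enough to $1$, each $I_\rho(x)$ is contained in some $I(x')$. This proves the upper bound.

**Lower bound.** Singletons are covered by (14). Fix $I$ with $\#I\ge2$ and a unit vector $u$ supported on $I$. Let $\mathcal T$ be the set of designs with distinct points for which $I=I(x)$ for some $x$.

Take $t\in\mathcal T$ and such an $x$, and let $R\in(0,\pi)$ be the common distance from $x$ to the $t_i$, $i\in I$. Choose $\eta\in\mathcal Z_j$ within $C/N$ of $x$, and let the design vary in the box of radius $20/N$ around $t$.

For $i\in I$ we have $\theta_i=R+O(1/N)$, so that (16) gives
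$$\Psi_j(\cos\theta_i)=A_j(R)\big(\cos\Phi_j(\theta_i)+o(1)\big).$$
For $l\notin I$, (17) and (20) give $\Psi_j(\cos\theta_l)=o(A_j(R))$.

Since $\Phi_j'\sim N/2$, the phase $\Phi_j(\theta_i)$ runs through a full period while $\theta_i$ stays in the middle half of its range. For any $\epsilon'>0$, the inequalities $|\cos\Phi_j(\theta_i)-u_i|<\epsilon'$, $i\in I$, therefore hold together on a proportion of the box that is bounded below. For $\epsilon'$ small and $j$ large, these designs are $j$-good. Lemma 8.2 gives $Z_\infty\ge\|Y_I\|$ almost surely on $\mathcal T$. $\square$

## 9 Proof of Proposition 2.2

### 9.1 The standard window

For $0\le x\le\frac12$, put
$$G(x)\triangleq1-\varphi(\tfrac12+x)=\varphi(1-x)=c\int_0^x\exp\Big(-\frac1{8t}-\frac1{4(1-2t)}\Big)dt.$$
The substitution $1/t=1/x+u$, $u>0$, shows that $G(x)\sim c'x^2e^{-1/(8x)}$ as $x\to0$ in the sector $|\arg x|\le\pi/3$. Near the ends of $[\frac12,1]$ and $[1,2]$ we have
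$$b(\tfrac12+x)=\sqrt{G(x)},\quad b(1-x)=\sqrt{1-G(x)},\quad b(1+x)=\sqrt{1-G(x/2)},\quad b(2-x)=\sqrt{G(x/2)}.$$
So $b$ continues analytically from each of the two open intervals to a neighborhood containing small sectors at its ends. In these sectors $b'(\frac12+x)\sim c''x^{-1}e^{-1/(16x)}$, while $b'=O(|x^{-1}e^{-1/(8x)}|)$ at the other three ends.

In $iy\hat b(y)=\int b'(\xi)e^{-iy\xi}d\xi$, deform each interval into a shallow trapezoidal path in the lower half-plane, with sides at angle $\pi/4$. The horizontal parts contribute $O(e^{-cy})$. The three sides that do not start at $\frac12$ contribute at most
$$C\int_0^\infty\exp\Big(-\frac1{\sqrt2}\Big(yt+\frac1{8t}\Big)\Big)\frac{dt}t=O(e^{-\sqrt y/2}).$$
The remaining side contributes $(c''+o(1))e^{-iy/2}$ times
$$\int_0^\infty\exp\Big(-e^{i\pi/4}\Big(yt+\frac1{16t}\Big)\Big)\frac{dt}t=2K_0\big(e^{i\pi/4}\sqrt y/2\big),$$
where $K_0(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ is the modified Bessel function. The factor $c''+o(1)$ is justified because the integral of the modulus has the same order as the integral itself and concentrates at $t\to0$.

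Thus $\hat b(y)$ is asymptotic to a non-zero constant times
$$y^{-5/4}\exp\big(-iy/2-(1+i)\sqrt{y/8}\big),$$
and the window is regular with index $\infty$.

### 9.2 Windows of finite index

For $k\ge1$, let $a_k=e^{k/\gamma}$ if $\gamma>0$ and $a_k=e^{k^2}$ if $\gamma=0$. Let $h$ be the density of $\sum_kE_k/a_k$, where the $E_k$ are independent standard exponential variables. It is smooth and supported in $[0,\infty)$, and
$$\hat h(y)=\prod_k(1+iy/a_k)^{-1}=e^{-\omega_0(y)-i\phi_0(y)}.$$
We have $\phi_0'(y)=\sum_ka_k/(a_k^2+y^2)\to0$ and
$$y\omega_0'(y)=\sum_k\frac{y^2}{a_k^2+y^2}=\#\{k:a_k\le y\}+O(1).$$
This is $\gamma\log y+O(1)$ if $\gamma>0$, and $\sqrt{\log y}+O(1)$ if $\gamma=0$.

Consequently, for $0\le t\le y/2$,
$$\omega_0(y)-\omega_0(y-t)\le t\sup_{u\ge t}\omega_0'(u)\le\tfrac12\omega_0(t)+C.$$
The even function $e^{-\omega_0}$ therefore satisfies $e^{-\omega_0}*e^{-\omega_0}\le Ce^{-\omega_0}$. So the functions $F$ with $\sup e^{\omega_0}|\hat F|<\infty$ form a Banach algebra $\mathcal A$ under multiplication, after rescaling the norm. This device comes from the theory of subexponential laws (Chover et al. (1973)).

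Let $\chi\ge0$ be a Gevrey function supported in $[-\frac18,\frac18]$ with $\chi(0)=1$, and put $g(x)=\epsilon\int_0^xh\chi$. As in Step 1 of Lemma 8.1, dominated convergence gives $\widehat{g'}(y)\sim\epsilon\hat h(y)$.

On the support of $g'$, the function $g$ agrees with $g-g(\cdot-1)$, which has norm $O(\epsilon)$ in $\mathcal A$. For small $\epsilon$, a power series expansion then shows that
$$g_1\triangleq\big(\sqrt{1-g^2}\big)'=-g'g(1-g^2)^{-1/2}\in\mathcal A.$$

Define $b(\xi)=g(\xi-\frac12)$ on $[\frac12,\frac34]$. On $[\frac34,1]$, let $b$ be the sine of a non-decreasing Gevrey function that goes from $\arcsin g(\frac14)$ to $\pi/2$ and is constant near both ends. On $[1,2]$, put $b(\xi)=\sqrt{1-b(\xi/2)^2}$. This is a window, with $\varphi=1-b^2$ on $[\frac12,1]$. By (15),
$$iy\hat b(y)=e^{-iy/2}\,\widehat{g'}(y)+e^{-iy}\,\hat g_1(2y)+O(e^{-y^{2/3}}).$$
Since $\omega_0(2y)-\omega_0(y)\to\infty$, the first term dominates. Hence $\hat b(y)\sim\epsilon e^{-iy/2}\hat h(y)/(iy)$, and $b$ is regular with index $\gamma$. $\square$
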